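# Growth Rates of the Generalized Bisimulation Metric Between Multi-User Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**—The generalized bisimulation metric (GBSM) compares states of two Markov decision processes (MDPs). We ask how it grows when each MDP is replaced by $n$ jointly controlled copies whose rewards are added. The resulting distance $D_n$ obeys a trichotomy: it equals $\rho n+O(\sqrt n)$ for an explicit $\rho>0$, or it is $\Theta(\sqrt n)$, or it is $O(n^{1/4})$. For every discount factor, the exponents $\alpha$ for which $D_n=\Theta(n^\alpha)$ can occur form exactly the set
$$(-\infty,\tfrac14]\cup\{\tfrac12\}\cup\{1\}.$$
The regime is determined by a chain of linear spaces built from the single-user models. If the two states are first separated at position $\kappa$ of the chain, then $D_n=O(n^{2^{-\kappa}})$, and this bound is sharp for every $\kappa$. Unbounded growth below $\sqrt n$ requires both control and noise.

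**Index Terms**—Markov decision process, bisimulation metric, multi-user systems, mean-field approximation.

## I. Introduction

Bisimulation metrics measure how differently two states of an MDP behave [2], [3]. Tao *et al.* [1] extended them to the GBSM, which compares states of different MDPs and matches actions through the Hausdorff distance. They used it to rank simulators of a wireless network whose performance is the total throughput of several users.

However, a simulator is often specified user by user, whereas the GBSM is taken between whole systems. Let $D_n$ be the GBSM between two systems of $n$ identical users. Matching users one by one gives $D_n\le nD_1$, as in compositional reasoning about behavioural metrics [4]. This bound ignores the averaging of noise. It also ignores a freedom created by the Hausdorff distance: the action of one user can compensate for another.

Two lines of work concern large populations. Mean-field theory bounds the difference in optimal value between a population and its own limit [5], [6]. Closer to our problem, Hermanns *et al.* [7] and Fijalkow *et al.* [8] study bisimulation between distributions over states, with populations as one motivation, and characterize it by a linear space. Feng and Zhang [9] define a related metric. The first space in our chain is the analogue, for rewards, of the space in [7], [8]. To our knowledge, none of these works determines the bisimulation distance between finite populations. Two questions arise.

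*Q1: What is the GBSM per user in a large population?*

*Q2: When it is zero, how fast can the total GBSM still grow?*

The law of large numbers and the central limit theorem suggest the rates $n$, $\sqrt n$ and $1$. We show that this list is incomplete, and determine the full set of exponents.

- We identify $\lim D_n/n$ through a seminorm generated by single-user Bellman operators (Theorem 1).
- We bound the GBSM by iterated square roots of linear statistics, uniformly in $n$ (Theorem 2). With a lower bound (Theorem 3), this excludes all exponents in $(\frac14,\frac12)$ and $(\frac12,1)$.
- We show that every iterated root is needed (Theorem 4) and that every exponent up to $\frac14$ occurs (Theorem 5).
- We derive bounds for objectives that couple the users, and show that the on-policy GBSM has no unbounded rate below $\sqrt n$ (Section V).

The proofs use the classical description of Hausdorff distance by support functions [10] and the Knothe–Rosenblatt coupling. Exponents $2^{-\kappa}$ also arise from repeated square roots in Sturm's error bounds for matrix inequalities [11].

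## II. Preliminaries

*Multi-user MDPs:* Let $\mathcal M_1,\mathcal M_2$ be finite MDPs with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Their disjoint union has states $\mathcal S$, state-action pairs $\mathcal E$, rewards $R$ and transitions $\mathbb P$. Action sets may depend on the state, since repeating an action does not change the GBSM.

A joint state is $x\in\mathcal S^n$. A joint action $a$ gives each user one of its actions. The reward is $R(x,a)=\sum_iR(x_i,a_i)$, and the users then move independently. We write $N_x\in\mathbb N^{\mathcal S}$ and $N_{x,a}\in\mathbb N^{\mathcal E}$ for the counts of states and of state-action pairs.

Counts are row vectors, so $R(x,a)=N_{x,a}R$. The sum of the absolute entries of a vector or matrix is $|\cdot|$. Constants $C$ depend only on the two MDPs and may change between lines.

*GBSM:* The GBSM $d_n$ is the unique solution of
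$$d_n(x,y)=H\big(\mathcal A(x),\mathcal A(y);\delta\big),$$
$$\delta(a,b)=|R(x,a)-R(y,b)|+\gamma W_1\big(\mathbb P(\cdot|x,a),\mathbb P(\cdot|y,b);d_n\big).$$
Here $W_1$ is the Wasserstein distance and $H=\max\{\max_a\min_b\delta,\ \max_b\min_a\delta\}$. (The second term is printed as $\min_a\max_b$ in [1]. We use the standard Hausdorff distance, which is needed for $d_n(x,x)=0$.) Fix states $s$ of $\mathcal M_1$ and $t$ of $\mathcal M_2$, and put
$$D_n=d_n\big((s,\dots,s),(t,\dots,t)\big).$$

Below, $X$ and $Y$ are the successors of $(x,a)$ and $(y,b)$. Any coupling of a function of $X$ with a function of $Y$ extends to a coupling of $X$ and $Y$.

**Lemma 1 (Basic properties).**

(a) For all $x,y,a$ there are $b$ and a coupling with $|R(x,a)-R(y,b)|+\gamma\mathbb E d_n(X,Y)\le d_n(x,y)$.

(b) If $F$ is 1-Lipschitz for $d_n$ and $\psi:\mathbb R\to\mathbb R$ is 1-Lipschitz, then $x\mapsto\max_a\{\psi(R(x,a))+\gamma\mathbb EF(X)\}$ is 1-Lipschitz. Hence so is the optimal value $V_\psi$ for the reward $\psi(R(x,a))$.

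(c) Let $\Phi$ be a symmetric function on a symmetric set $\mathcal Z$ of pairs of joint states. Suppose that for all $(x,y)\in\mathcal Z$ and $a$, some $b$ and some coupling supported on $\mathcal Z$ satisfy
$$|R(x,a)-R(y,b)|+\gamma\mathbb E\Phi(X,Y)\le\Phi(x,y)+\eta .$$
Then $d_n\le\Phi+\eta/(1-\gamma)$ on $\mathcal Z$.

*Proof.* Part (a) restates the definition. For (b), apply (a) to a maximizing action, then use value iteration. In (c), the number $B=\max_{\mathcal Z}(d_n-\Phi)$ satisfies $B\le\eta+\gamma B$. ∎

*Two published results:* We use the following.

- **(G)** [12] For i.i.d. centered random vectors with finite fourth moment and covariance $\Sigma$, the $W_2$ distance from the sum of $m$ of them to $\mathcal N(0,m\Sigma)$ is bounded uniformly in $m$. A linear change of variables reduces this to the case $\Sigma=I$ treated there.
- **(L)** [13] If $A$ has full column rank, then $(A^\top DA)^{-1}A^\top D$ is bounded over all positive diagonal matrices $D$.

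## III. GBSM Between Multi-User MDPs

**Definition 1 (Bellman seminorm).** For a vector reward $c:\mathcal E\to\mathbb R^m$, a weight $\theta\in\mathbb R^m$ and $f\in\mathbb R^{\mathcal S}$, let
$$(T^c_\theta f)(s')=\max_a\{\theta\cdot c(s',a)+\gamma(\mathbb Pf)(s',a)\}.$$
Call a subset of $\mathbb R^{\mathcal S}$ *admissible* if it is nonempty, closed, convex, symmetric about $0$, and invariant under $T^c_\theta$ for all $\theta\in[-1,1]^m$. Let $\mathcal F_c$ be the smallest admissible set, and define
$$\|z\|_c=\max_{f\in\mathcal F_c}zf,\qquad \mathcal V(c)=\operatorname{span}\mathcal F_c .$$

The set $\mathcal F_c$ is compact, because the sup-norm ball of radius $\max_e|c(e)|/(1-\gamma)$ is admissible. Since $T^c_\theta f$ is positively homogeneous in $(\theta,f)$, the space $\mathcal V(c)$ is the smallest linear space invariant under all $T^c_\theta$ with $\theta\in\mathbb R^m$. It does not depend on $\gamma$, and it depends on $c$ only through the span of its coordinates.

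**Theorem 1 (GBSM per user).** For all $x,y\in\mathcal S^n$,
$$0\le d_n(x,y)-\|N_x-N_y\|_R\le\frac{\sqrt{|\mathcal S|\,n}}{(1-\gamma)^2}.$$
In particular, $D_n/n\to\rho:=\max_{f\in\mathcal F_R}|f(s)-f(t)|$.

*Proof Sketch.* The seminorm is the exact GBSM of populations that can be divided continuously. Finite populations add only sampling errors. See Appendix A.

To go further, we treat the covariance of the noise as an additional reward.

**Definition 2 (Separation order).** Let $\mathcal V_0=\mathcal V(R)$. Given $\mathcal V_j$, let $\phi_j$ be a vector-valued function whose coordinates form a basis of $\mathcal V_j$, and set
$$\Gamma_j(e)=\operatorname{Cov}_{s'\sim\mathbb P(\cdot|e)}\phi_j(s'),\qquad \mathcal V_{j+1}=\mathcal V\big((R,\Gamma_j)\big).$$
The *separation order* $\kappa$ is the least $j$ with $\phi_j(s)\ne\phi_j(t)$, or $\infty$ if there is none.

By induction the spaces increase, so they are constant from some index $r\le|\mathcal S|$ onward. We choose each basis to extend the preceding one.

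**Theorem 2 (Iterated square-root bound).** For all $n$ and all $x,y\in\mathcal S^n$,
$$d_n(x,y)\le C\Big(1+\max_{0\le j\le r}\big|(N_x-N_y)\phi_j\big|^{2^{-j}}\Big).$$
Hence $D_n=O(n^{2^{-\kappa}})$, and $D_n=O(1)$ if $\kappa=\infty$.

*Proof Sketch.* A mismatch $\Delta$ in the covariance of $\phi_j$ costs $O(1+\sqrt\Delta)$ in $\phi_j$. One triangular coupling achieves this for all $j$ at once. A weighted Bellman seminorm then balances the levels. See Appendix B.

**Theorem 3 (Square-root lower bound).** If $\kappa\le1$, then $\liminf_nD_n/\sqrt n>0$.

*Proof Sketch.* Populations at distance $o(\sqrt n)$ must match rewards and noise covariances under every control, at all times. See Appendix C.

**Corollary 1 (Trichotomy).** Exactly one of the following holds, and which one does not depend on $\gamma$.

1. $\kappa=0$, and $D_n=\rho n+O(\sqrt n)$ with $\rho>0$.
2. $\kappa=1$, and $D_n=\Theta(\sqrt n)$.
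3. $\kappa\ge2$, and $D_n=O(n^{1/4})$.

*Proof.* Combine Theorems 1–3, noting that $\rho>0$ exactly when $\kappa=0$. ∎

## IV. Attainable Growth Rates

The examples use two kinds of link. A *steady* link delivers one unit when used. A *fading* link delivers zero or two units with equal probability. A system that is short of $\Delta$ steady links can reproduce a given mean output with fading links, but this creates noise of order $\sqrt\Delta$. If the shortage is itself a fluctuation of order $\sqrt n$, the cost is of order $n^{1/4}$.

**Theorem 4 (Sharpness at every order).** For every $\gamma$ and every integer $J\ge0$, some pair of MDPs and states has $\kappa=J$ and $D_n=\Theta(n^{2^{-J}})$.

*Proof Sketch.* Let the output of each stage determine the number of steady links at the next. See Appendix D.

**Theorem 5 (Set of growth exponents).** Fix $\gamma\in(0,1)$ and $\alpha\in\mathbb R$. Some pair of MDPs and states has $D_n=\Theta(n^\alpha)$ if and only if $\alpha\le\frac14$ or $\alpha\in\{\frac12,1\}$.

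*Proof Sketch.* Background traffic that decays at rate $p<\gamma^2$ hides the shortage for about $\ln n/(2\ln(1/p))$ steps. Discounting this delay gives $\alpha=\frac14-\frac{\ln\gamma}{2\ln p}$. See Appendix E.

## V. Applications and Extensions

### A. Value Differences

The single-user optimal value $V^*=\lim_k(T_1^R)^k0$ lies in $\mathcal F_R$. Theorem 1 with $n=1$ therefore refines [1, Theorem 2] to
$$|V_1^*(s)-V_2^*(t)|\le\rho\le D_1 .$$
The gain can be large. The pair in Theorem 4 with $J=1$ has $\rho=0$ and $D_1=\gamma/(2(1-\gamma))$.

A nonlinear utility $\psi$ of the total reward, such as a capacity cap or a tracking penalty, couples the users. By Lemma 1(b) and Theorem 2, the optimal values of the two systems then differ by $O(n^{2^{-\kappa}})$, uniformly over 1-Lipschitz $\psi$. Appendix E shows that every exponent in $(0,\frac14)$ occurs as such a value difference, for the task of tracking a constant demand.

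### B. State Aggregation

Merge joint states that have the same statistic $N_x\phi_j$. By Theorem 2, each class has GBSM diameter $O(n^{2^{-j-1}})$. For $j=r$ the diameter is bounded independently of $n$. The same bounds hold for the variation of every $V_\psi$ within a class.

### C. On-Policy GBSM

When every user follows a fixed stationary policy, the on-policy GBSM of [1] is the GBSM between MDPs with one action.

**Theorem 6 (Need for control and noise).** Suppose that every state has one action, or that all transitions are deterministic. Then $\kappa\ge2$ implies $D_n=O(1)$.

*Proof Sketch.* Without control, a count with mean $m$ fluctuates by $O(\sqrt m)$. This changes the standard deviation of the next step's noise by only $O(1)$. See Appendix F.

## VI. Conclusion

We determined the GBSM per user and the exact set of exponents with which the total GBSM can grow. A simulator that matches means and covariances, in the sense that $\kappa\ge2$, has per-user error $O(1/n)$ without control. With control, the sharp guarantee is $O(n^{-3/4})$. Three questions remain.

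- *Individual pairs:* For $\kappa\ge2$, we give no procedure for finding the exact rate of a given pair, and we do not claim that it is always a power.
- *Finite horizons:* If all users are absorbed after a bounded number of steps, are the numbers $2^{-J}$ the only positive exponents?
- *Shared resources:* Our users interact through the controller and the objective. Hard constraints on joint actions are not covered.

## Appendix A: Proof of Theorem 1

For $\mu\in\mathbb R_+^{\mathcal S}$, let $U(\mu)$ be the set of $u\in\mathbb R_+^{\mathcal E}$ with state marginal $\mu$. Put
$$\ell_c(u,v)=|(u-v)c|+\gamma\|(u-v)\mathbb P\|_c .$$

**Lemma 2 (Matching).** For all $\mu,\nu\in\mathbb R_+^{\mathcal S}$, we have $\|\mu-\nu\|_c=H(U(\mu),U(\nu);\ell_c)$.

*Proof.* With $\theta\in[-1,1]^m$ and $f\in\mathcal F_c$,
$$\ell_c(u,v)=\max_{\theta,f}\,(u-v)(\theta\cdot c+\gamma\mathbb Pf),\qquad \max_{v\in U(\nu)}v(\theta\cdot c+\gamma\mathbb Pf)=\nu T^c_\theta f .$$
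The minimax theorem, applied for each fixed $u$, gives
$$\max_u\min_v\ell_c(u,v)=\max_{\theta,f}\,(\mu-\nu)T^c_\theta f .$$
Thus the Hausdorff distance is $\max_{g\in\mathcal G}(\mu-\nu)g$, where $\mathcal G$ is the closed convex hull of the functions $\pm T^c_\theta f$. We have $\mathcal G\subseteq\mathcal F_c$, so $T^c_\theta\mathcal G\subseteq\mathcal G$. Hence $\mathcal G$ is admissible and equals $\mathcal F_c$. ∎

*Lower bound.* Consider the set of $f$ for which $x\mapsto N_xf$ is 1-Lipschitz. The maximum over joint actions separates:
$$N_xT^R_\theta f=\max_a\{\theta R(x,a)+\gamma\mathbb E N_Xf\}.$$
By Lemma 1(b) this set is admissible, so it contains $\mathcal F_R$.

*Upper bound.* The functions with $\max f-\min f\le1/(1-\gamma)$ form an admissible set. Hence $\|z\|_R\le|z|/(2(1-\gamma))$ whenever the entries of $z$ sum to zero.

Given $a$, put $u=N_{x,a}$. Lemma 2 gives $v\in U(N_y)$ with $\ell_R(u,v)\le\|N_x-N_y\|_R$. Draw the actions $b_i$ independently with probabilities $v(y_i,\cdot)/N_y(y_i)$, and draw $X$ independently of $(b,Y)$. Then $\mathbb E|R(y,b)-vR|\le\sqrt n/2$.

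Each entry of $N_X$ and $N_Y$ is a sum of independent indicators, so its variance is at most its mean. By Cauchy–Schwarz, $\mathbb E|N_X-u\mathbb P|$ and $\mathbb E|N_Y-v\mathbb P|$ are at most $\sqrt{|\mathcal S|n}$. Therefore
$$\mathbb E\big[|R(x,a)-R(y,b)|+\gamma\|N_X-N_Y\|_R\big]\le\|N_x-N_y\|_R+\frac{\sqrt n}2+\frac{\gamma\sqrt{|\mathcal S|n}}{1-\gamma}.$$
Some fixed $b$ satisfies the same bound. Apply Lemma 1(c) with $\eta=\sqrt{|\mathcal S|n}/(1-\gamma)$. ∎

## Appendix B: Proof of Theorem 2

For $u=N_{x,a}$ and $v=N_{y,b}$, write $\xi=N_X-u\mathbb P$ and $\xi'=N_Y-v\mathbb P$. The vector $\xi\phi_j$ is a sum of $|\mathcal E|$ independent blocks. Block $e$ is a sum of $u(e)$ i.i.d. centered bounded vectors with covariance $\Gamma_j(e)$. Applying (G) to each block gives
$$W_1\big(\xi\phi_j,\ \mathcal N(0,u\Gamma_j)\big)\le C.\tag{1}$$

**Lemma 3 (Simultaneous coupling).** Let $\Delta_j=|(u-v)\Gamma_j|$. There is one coupling of $X$ and $Y$ such that $\mathbb E|(\xi-\xi')\phi_j|\le C(1+\sqrt{\Delta_j})$ for all $j\le r$.

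*Proof.* By (1) and the gluing of couplings, it suffices to couple $G\sim\mathcal N(0,u\Gamma_r)$ and $G'\sim\mathcal N(0,v\Gamma_r)$ so that $\|G_i-G_i'\|_{L^2}\le C\sqrt{\Delta_j}$ whenever $i\le\dim\mathcal V_j$.

Let $\varphi_1,\varphi_2,\dots$ be the coordinates of $\phi_r$. For fixed $i$, define
$$Q_u(\beta)=\operatorname{Var}(G_i-\beta\cdot G_{<i})=\sum_eu(e)\operatorname{Var}_{\mathbb P(\cdot|e)}(\varphi_i-\beta\cdot\varphi_{<i}).$$
This is a least-squares objective with fixed data and weights $u(e)\mathbb P(s'|e)$. Append identity rows with zero targets and zero weights, and then add $\eta>0$ to every weight. By (L), the resulting minimizers are bounded independently of $u$ and $\eta$. A limit point as $\eta\to0$ is a minimizer $\beta_u$ of $Q_u$ with $|\beta_u|\le C$.

Put $\sigma_u^2=Q_u(\beta_u)$, and define $\beta_v,\sigma_v$ likewise. A Gaussian regression residual is independent of the regressors. We may therefore generate both vectors recursively from the same independent standard Gaussians $\zeta_i$:
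$$G_i=\beta_u\cdot G_{<i}+\sigma_u\zeta_i,\qquad G_i'=\beta_v\cdot G'_{<i}+\sigma_v\zeta_i .$$

If $i\le\dim\mathcal V_j$, then $|Q_u-Q_v|\le C\Delta_j$ at both $\beta_u$ and $\beta_v$. Since these are minimizers,
$$(\sigma_u-\sigma_v)^2\le|\sigma_u^2-\sigma_v^2|\le C\Delta_j,$$
$$\mathbb E\big((\beta_u-\beta_v)\cdot G_{<i}\big)^2=Q_u(\beta_v)-Q_u(\beta_u)\le C\Delta_j .$$
The claim follows by induction on $i$ from
$$G_i-G_i'=(\beta_u-\beta_v)\cdot G_{<i}+\beta_v\cdot(G_{<i}-G'_{<i})+(\sigma_u-\sigma_v)\zeta_i .\qquad∎$$

*A weighted seminorm.* Fix $K\ge1$. No constant below depends on $K$. Put $\epsilon_j=K^{1-2^j}$, so that $\epsilon_0=1$, $\epsilon_{j+1}\le\epsilon_j$ and $\epsilon_j^2=K\epsilon_{j+1}$. Let
$$c_j=(R,\epsilon_1\Gamma_0,\dots,\epsilon_j\Gamma_{j-1}),\qquad\text{so that }\mathcal V(c_j)=\mathcal V_j .$$

For $j\ge1$ and $\omega=\epsilon_j\max_e|\Gamma_{j-1}(e)|/(1-\gamma)$, the set $\mathcal F_{c_{j-1}}+[-\omega,\omega]^{\mathcal S}$ is admissible for $c_j$. Hence
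$$\|z\|_{c_j}\le\|z\|_{c_{j-1}}+C\epsilon_j|z| .$$
Replacing $z$ by its orthogonal projection onto $\mathcal V_j$ changes neither seminorm, and the projection has norm at most $C|z\phi_j|$. In the same way, $\|z\|_R\le C|z\phi_0|$. Since $\phi_{r+1}=\phi_r$, the reward $c=c_{r+1}$ satisfies
$$\|z\|_c\le C\sum_{j=0}^r\epsilon_j|z\phi_j|.\tag{2}$$

*One step.* Given $x,y,a$, put $u=N_{x,a}$ and take a response in $U(N_y)$ from Lemma 2. Round it to an integer vector $v=N_{y,b}$, changing each entry by at most one. By (2), rounding costs at most $C$, so
$$|(u-v)R|+\sum_{j=0}^r\epsilon_{j+1}\Delta_j+\gamma\|(u-v)\mathbb P\|_c\le\|N_x-N_y\|_c+C .$$
Under the coupling of Lemma 3, inequality (2) and the AM–GM inequality give
$$\mathbb E\|\xi-\xi'\|_c\le C\sum_{j=0}^r\epsilon_j\big(1+\sqrt{\Delta_j}\big)\le\sum_{j=0}^r\epsilon_{j+1}\Delta_j+CK .$$
Since $N_X-N_Y=(u-v)\mathbb P+\xi-\xi'$, these two bounds yield
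$$|R(x,a)-R(y,b)|+\gamma\mathbb E\|N_X-N_Y\|_c\le\|N_x-N_y\|_c+CK .$$

*Conclusion.* By Lemma 1(c) and (2), for every $K\ge1$ and all $x,y$,
$$d_n(x,y)\le CK+C\sum_{j=0}^rK^{1-2^j}|(N_x-N_y)\phi_j| .$$
Take $K=1+\max_j|(N_x-N_y)\phi_j|^{2^{-j}}$. Each term of the sum is then at most $K$. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal B$ consist of the pairs of distributions $(\mu,\nu)$ for which, along some sequence $n\to\infty$, there are $x,y\in\mathcal S^n$ with
$$N_x/n\to\mu,\qquad N_y/n\to\nu,\qquad d_n(x,y)=o(\sqrt n).$$
This relation is symmetric. We claim that for $(\mu,\nu)\in\mathcal B$ and $u\in U(\mu)$, some $v\in U(\nu)$ satisfies
$$uR=vR,\qquad u\Gamma_0=v\Gamma_0,\qquad(u\mathbb P,v\mathbb P)\in\mathcal B.\tag{3}$$

By rounding, choose actions with $N_{x,a}/n\to u$. Take $b$ and a coupling from Lemma 1(a), and pass to a subsequence on which $N_{y,b}/n$ converges to some $v\in U(\nu)$. Then $uR=vR$ and $\mathbb Ed_n(X,Y)=o(\sqrt n)$.

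The seminorms $\|z\|_R$ and $|z\phi_0|$ have the same kernel, so they are equivalent. Theorem 1 therefore gives $\mathbb E|(N_X-N_Y)\phi_0|=o(\sqrt n)$. Centering at most doubles this expectation, so $\mathbb E|(\xi-\xi')\phi_0|=o(\sqrt n)$. By (1), the vectors $\xi\phi_0/\sqrt n$ and $\xi'\phi_0/\sqrt n$ converge in law to $\mathcal N(0,u\Gamma_0)$ and $\mathcal N(0,v\Gamma_0)$. Hence $u\Gamma_0=v\Gamma_0$.

Finally, the expectation of
$$d_n(X,Y)/\sqrt n+|N_X/n-u\mathbb P|+|N_Y/n-v\mathbb P|$$
tends to zero. Choosing for each $n$ an outcome at which this quantity is at most its expectation completes the proof of (3).

Let $c=(R,\Gamma_0)$ and $B=\sup_{\mathcal B}\|\mu-\nu\|_c<\infty$. Lemma 2 and (3) give $B\le\gamma B$, so $B=0$. If $\liminf D_n/\sqrt n=0$, the point masses at $s$ and $t$ form a pair in $\mathcal B$. Then $\mathcal V_1$ does not separate $s$ from $t$, so $\kappa\ge2$. ∎

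## Appendix D: Proof of Theorem 4

Let $Z_h$ be a sum of $h$ independent uniform signs. Since $\mathbb EZ_h^4\le3h^2$, the Paley–Zygmund inequality and symmetry give
$$\Pr\{Z_h\ge\sqrt{h/2}\}=\Pr\{Z_h\le-\sqrt{h/2}\}\ge1/24.\tag{4}$$

Consider $N$ links, of which $k$ are steady, together with $m$ extra fading sources that cannot be switched off. Using $i\le k$ steady links and $h\le N-k$ fading links produces the output
$$w=i+h+m+Z_{h+m}.$$

**Lemma 4 (Cost of a shortage).**

(a) If $|k-k'|=\Delta$, every choice for $k$ can be answered by a choice for $k'$ with $W_1(w,w')\le C+\chi_\Delta(m)$, where $\chi_\Delta(m)=\sqrt{m+\Delta}-\sqrt m$.

(b) For $\Delta\ge1$, every choice for $k$ satisfies $\Pr\{|w-(k+\Delta)|\ge\sqrt\Delta/2\}\ge1/24$.

*Proof.* (a) Replace unavailable links by links of the other kind. This gives $i'+h'=i+h$ and $|h-h'|\le\Delta$. By (G),
$$W_1(w,w')\le C+|\sqrt{h+m}-\sqrt{h'+m}|\le C+\chi_\Delta(m).$$

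(b) If $h+m\le\Delta/2$, then $w\le k+\Delta/2$ with probability at least $1/2$. Otherwise apply (4) to $Z_{h+m}$, in the direction that leads from $\mathbb Ew$ away from $k+\Delta$. ∎

*Construction.* Both MDPs are copies of the following one. Its states are $(l,\tau)$ with $0\le l\le J$ and $0\le\tau\le2^{J-l}$. A user in this state has $2^{J-l}$ links, of which $\tau$ are steady.

At a level $l\ge1$, the user earns nothing, uses $i$ steady and $h$ fading links, and moves to $(l-1,\,i+h+Z_h)$. The state $(0,\tau)$ is absorbing with reward $\tau/2^J$. Take $s=(J,1)$ and $t=(J,0)$.

*Upper bound.* Let $\mathcal W_j$ be the space of functions that agree on the two copies, are affine in $\tau$ on each level, and are constant on each level $l>j$. We show $\mathcal V_j\subseteq\mathcal W_j$ by induction, checking that $\mathcal W_j$ is invariant under the operators that define $\mathcal V_j$.

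For $j=0$ there is no covariance term. For $j\ge1$, the induction hypothesis shows that $\Gamma_{j-1}$ at level $l\ge1$ is $h$ times a fixed matrix, which vanishes if $l>j$. For $f\in\mathcal W_j$, the value of $T_\theta f$ at such a level is therefore
$$\max_{i,h}\{b_0+b_1(i+h)+b_2h\}=b_0+\tau(b_1)_++(2^{J-l}-\tau)(b_1+b_2)_+ ,$$
where $b_0,b_1,b_2$ do not depend on $\tau$, and $b_2=0$ if $l>j$. This is affine in $\tau$, and constant if $l>j$. At level $0$, the function $T_\theta f$ is also affine. Thus $\kappa\ge J$, and Theorem 2 gives $D_n=O(n^{2^{-J}})$.

*Lower bound.* Let all users of $x$ and $y$ be at level $l$, with totals $k$ and $k'$ of steady links. We claim that
$$d_n(x,y)\ge\lambda_l|k-k'|^{2^{-l}},\qquad\lambda_l=2^{-J}(\gamma/48)^l .$$
For $l=0$ this follows from the reward difference. For $l\ge1$, assume $k=k'+\Delta$ with $\Delta\ge1$, and use exactly the steady links at $x$. The next total is then $k$ with certainty. Lemmas 1(a) and 4(b) give
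$$d_n(x,y)\ge\frac{\gamma\lambda_{l-1}}{24}\Big(\frac{\sqrt\Delta}2\Big)^{2^{1-l}}\ge\lambda_l\Delta^{2^{-l}} .$$
Hence $D_n\ge\lambda_Jn^{2^{-J}}$. By Theorem 2, this also forces $\kappa\le J$. ∎

## Appendix E: Proof of Theorem 5

Corollary 1 gives necessity, and Theorem 4 gives the exponents $1$, $\frac12$ and $\frac14$.

### Exponents in $(0,\frac14)$

Choose $p\in(0,\gamma^2)$ with $\alpha=\frac14-\frac{\ln\gamma}{2\ln p}$. Each user has two links and one background source. Its state records the number $\tau$ of steady links, whether the source is alive, and the previous output, which lies in $\{0,\dots,6\}$. The reward is one sixth of the recorded output.

An action selects the links to use. A live source adds zero or two units with equal probability, and independently survives with probability $p$. A dead source stays dead, and $\tau$ never changes.

The initial states $s$ and $t$ have reward zero and lead to a live source and recorded output zero. From $s$, the number $\tau$ is $0$ or $2$ with equal probability. From $t$, it is $1$. After this step the first system has $k=n+Z_n$ steady links, and the second has $n$. After $l$ further steps, the number of live sources is $M_l\sim\mathrm{Bin}(n,p^l)$, independently of $k$.

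*Upper bound.* Consider pairs of joint states, past the initial step, with the same number $m$ of live sources. Let $w,w'$ be their total recorded outputs, and let $\Delta$ be the absolute difference between their numbers of steady links. Put
$$6\,\Phi=|w-w'|+\sum_{l\ge0}\gamma^{l+1}\,\mathbb E\chi_\Delta\big(\mathrm{Bin}(m,p^l)\big).$$
Couple the next outputs by Lemma 4(a), and independently make the numbers of surviving sources equal. Then Lemma 1(c) applies with $\eta=C$. Averaging over the initial step, where $\Delta=|Z_n|$, gives
$$D_n\le C+\sum_{l\ge0}\gamma^l\,\mathbb E\chi_{|Z_n|}(M_l).$$

We have $\chi_\Delta(m)\le\min\{\sqrt\Delta,\ \Delta/\sqrt{m+1}\}$, as well as $\mathbb E|Z_n|\le\sqrt n$ and $\mathbb E(M_l+1)^{-1}\le(np^l)^{-1}$. By Jensen's inequality,
$$D_n\le C+\sum_{l\ge0}\gamma^l\min\{n^{1/4},\,p^{-l/2}\}.$$
Split the sum at an index $L$ with $p^L=\Theta(n^{-1/2})$. Since $\gamma/\sqrt p>1>\gamma$, both parts are $O(\gamma^Ln^{1/4})=O(n^\alpha)$.

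*Lower bound.* Use the tracking utility $\psi(z)=-|z-n/6|$, and define
$$g(k,m)=\min_{i\le k,\ h\le2n-k}\mathbb E|i+h+m+Z_{h+m}-n| .$$
An action affects only the next reward, so each step can be optimized separately. By Lemma 1(b),
$$D_n\ge V_\psi(t,\dots,t)-V_\psi(s,\dots,s)=\frac16\sum_{l\ge0}\gamma^{l+2}\,\mathbb E\big[g(k,M_l)-g(n,M_l)\big].\tag{5}$$

Symmetry and Jensen's inequality give $g(k,m)\ge\mathbb E|Z_m|$. For $k=n$, equality holds with $i=n-m$ and $h=0$. Thus every term of (5) is nonnegative, and $\mathbb Eg(n,M_l)\le\sqrt{np^l}$.

Lemma 4(b) gives $g(k,m)\ge\sqrt{(n-k)_+}/48$. By (4), it follows that $\mathbb Eg(k,M_l)\ge\lambda n^{1/4}$ for an absolute constant $\lambda\in(0,1)$. Let $L$ be the least index with $\sqrt{np^L}\le\lambda n^{1/4}/2$. Then $p^L=\Theta(n^{-1/2})$, and term $L$ of (5) is at least
$$\lambda\gamma^{L+2}n^{1/4}/12=\Omega(n^\alpha).$$

### Exponent $0$

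Take one-state MDPs whose actions pay $\{0,1\}$ and $\{0,\frac12,1\}$, respectively. Their sets of total rewards are at Hausdorff distance $\frac12$ for every $n$. Hence $D_n=1/(2(1-\gamma))$.

### Negative exponents

Let $\alpha=-\beta<0$ and $p=\gamma^{1/\beta}$. A user starts alive, survives each step with probability $p$, and earns nothing once dead. While alive, its actions pay $\frac14\{0,1,3,4\}$ in $\mathcal M_1$ and $\frac14\{0,1,2,3,4\}$ in $\mathcal M_2$.

With $m\ne1$ live users, both sets of total rewards equal $\frac14\{0,\dots,4m\}$. With $m=1$ they are at distance $\frac14$, because the first omits $\frac12$. Therefore
$$D_n=\frac14\sum_{l\ge0}\gamma^l\Pr\{\mathrm{Bin}(n,p^l)=1\}=\frac{n^{-\beta}}4\sum_{l\ge0}(np^l)^{1+\beta}(1-p^l)^{n-1}.$$
In the first equality, "$\le$" is Lemma 1(c) with the live counts coupled equally, and "$\ge$" is Lemma 1(b) with $\psi(z)=-|z-\frac12|$.

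For $n\ge2$, the last sum is at most $\sum_l(np^l)^{1+\beta}e^{-np^l/2}$. This is bounded uniformly in $n$, because the numbers $np^l$ form a geometric sequence. The term with $p<np^l\le1$ is at least $p^{1+\beta}/e$. Thus $D_n=\Theta(n^{-\beta})$. ∎

## Appendix F: Proof of Theorem 6

If transitions are deterministic, every $\Gamma_j$ vanishes. Then $\kappa\in\{0,\infty\}$, and Theorem 2 applies.

Suppose instead that each state has one action. Let $\mu_l$ and $\nu_l$ be the expected counts at time $l$ in the two systems. Since $\kappa\ge2$, repeated use of Lemma 2 with $c=(R,\Gamma_0)$ gives $\mu_l\Gamma_0=\nu_l\Gamma_0$ for all $l$.

For nonnegative vectors $u,u'$, put $q(u,u')=\sum_e|\sqrt{u(e)}-\sqrt{u'(e)}|$. Represent $\mathcal N(0,u\Gamma_0)$ as $\sum_e\sqrt{u(e)}\,G_e$ with independent $G_e\sim\mathcal N(0,\Gamma_0(e))$. This shows that
$$W_1\big(\mathcal N(0,u\Gamma_0),\mathcal N(0,u'\Gamma_0)\big)\le Cq(u,u').$$
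Together with (1), it allows us to couple the transitions from any pair $(x,y)$ at time $l$ so that
$$\mathbb E\|\xi-\xi'\|_R\le C\big(1+q(N_x,\mu_l)+q(N_y,\nu_l)\big).\tag{6}$$

Run the two systems $(X_l,Y_l)$ with these couplings. Each count $B$ is binomial, so
$$\mathbb E|\sqrt B-\sqrt{\mathbb EB}|\le\mathbb E|B-\mathbb EB|/\sqrt{\mathbb EB}\le1,$$
and the left side is zero if $\mathbb EB=0$. Hence the right side of (6) has expectation at most $C$ at every time.

Let $\varepsilon_l=\mathbb E\big[d_n(X_l,Y_l)-\|N_{X_l}-N_{Y_l}\|_R\big]$. Subtract the identity
$$\|N_x-N_y\|_R=|(N_x-N_y)R|+\gamma\|(N_x-N_y)\mathbb P\|_R$$
of Lemma 2 from the inequality $d_n(x,y)\le|(N_x-N_y)R|+\gamma\mathbb Ed_n(X,Y)$. Using (6) and taking expectations gives $\varepsilon_l\le\gamma\varepsilon_{l+1}+C$. For fixed $n$ the sequence $\varepsilon_l$ is bounded, so $D_n=\varepsilon_0\le C/(1-\gamma)$. ∎
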